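\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}

\title{Anomalous Fluctuations of Slow Learning in a Chaotic Neural Pair\\ with Piecewise Linear Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An excitatory and an inhibitory neuron with piecewise linear activation can be coupled so that their activity follows a skew tent map. This paper studies learning in such a map. One parameter is adapted at a small rate $\e$ to bring the mean of an observable to a set point, and the fast and slow variables are fully coupled. The slopes are assumed to exceed $\sqrt2$, the family to be transversal, and the observable to have nonzero asymptotic variance. The last two conditions are verified for the neural pair under a Hebbian and a homeostatic rule.

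For almost every attainable set point, the classical $\sqrt\e$ law for the error of the learned parameter fails. From time $\e^{-1}\log^2(1/\e)$ up to any power of $1/\e$, the error is asymptotically Gaussian of the smaller size $\sqrt\e\,(\log1/\e)^{-1/4+o(1)}$. If the set point is drawn from any density, the error divided by an explicit multiple of $\sqrt\e\,(\log1/\e)^{-1/4}$ converges to the universal law $\cN/\sqrt R$. Here $\cN$ is standard normal and $R$ is an independent Maxwell variable. The cause is that learning selects a null set of parameters, on which the difference quotients of the mean response obey Maxwell's law in place of the Gaussian law valid at typical parameters.
\end{abstract}

\section{Introduction}

A neural network that learns evolves on two time scales. The activity of the neurons changes at every step, while the weights move by small amounts determined by that activity. The weights therefore follow an averaged equation and never come exactly to rest. The classical theory of stochastic approximation describes the remaining error: with learning rate $\e$, a weight fluctuates about a stable equilibrium like a Gaussian variable of size $\sqrt\e$ \cite{KY}.

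The fluctuations need not come from external noise. They can be produced by chaos in the activity itself. For smooth expanding fast dynamics, Gaussian fluctuations of size $\sqrt\e$ are again found, even when the slow variable acts back on the fast one \cite{Dol,DL1,DL2}. These results use \emph{linear response}, that is, the differentiability of the averaged equation. Its derivative at the equilibrium is the stiffness that holds the weight in place. Much rougher fast dynamics can be handled when there is no feedback \cite{CFKMZ,KKM}.

Sinha \cite{Sinha} showed that a pair of piecewise linear neurons is already chaotic, and that for suitable weights it reduces to a skew tent map. He closed by asking whether slow Hebbian learning combined with this fast chaos would produce new behavior. The smooth theory cannot answer the question, because tent maps have no linear response. Their averages have modulus of continuity $|t|\log(1/|t|)$ \cite{Kel}, and in general they are not Lipschitz \cite{Bal,BS}. The closest earlier result is that of de~Lima and Smania \cite{dLS}. At a parameter chosen according to Lebesgue measure, the difference quotient at scale $h$ is asymptotically a centered Gaussian of size $\sqrt{\log(1/h)}$. Taken at face value, this would make an equilibrium stable at some scales and unstable at others. No limit law for the error of learning appears to have been known in this situation.

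The present work finds that law, for one adaptive parameter and almost every set point, under the three assumptions of Section 2. The equilibrium reached by learning is not a typical parameter. There the difference quotients have the stabilizing sign at all small scales, and they diverge. As a result the averaged equation converges faster than any exponential, and the error is of smaller order than $\sqrt\e$. The limit distribution does not depend on the map or on the rule.

Several tools are borrowed. Standard pairs are due to Dolgopyat \cite{Dol,DL1}. Lemma~\ref{l:der} is a finite-time form of the response formula of \cite{Bal,BS,dLS}. Treating the critical orbit as a random sequence in the parameter goes back at least to \cite{Sch}, and difference quotients were treated as a dyadic martingale in \cite{AP}. The change of measure in Section 5 is Doob's transform, which turns Brownian motion into the three-dimensional Bessel process \cite{Pit}. That almost every \emph{level} of a rough function can be much tamer than almost every \emph{point} was seen for the Takagi function in \cite{Buc}.

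Section 2 describes the model and states the results. Section 3 collects estimates on the fast time scale, and Section 4 analyzes the averaged response at small scales. Section 5 determines its shape at the selected equilibrium. Section 6 returns to the coupled system and proves the theorems. The assumptions are checked for the neural pair in Section 7, and open directions are discussed at the end.

\section{Piecewise Linear Neural Pair with an Adaptive Weight}

Let $F_a(z)=\min\{\max\{az,0\},1\}$ be the activation function with gain $a$. Let $X$ and $Y$ be the rates of an excitatory and an inhibitory neuron, with gains $a>b$. If all four connections have the same strength $\theta$, both neurons receive the input $x_{n+1}=\theta_n(X_n-Y_n)$. Then $X_n=F_a(x_n)$, $Y_n=F_b(x_n)$ and
\begin{equation}\label{net}
x_{n+1}=\theta_n\big(F_a(x_n)-F_b(x_n)\big).
\end{equation}
On $[0,1/b]$ this is a skew tent map with turning point $1/a$. A Hebbian rule with set point $y$ is $\theta_{n+1}=\theta_n+\e(X_n^2-y)$, and a homeostatic rule is obtained by using $X_n$ in place of $X_n^2$.

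We treat a wider class. Let $I$ and $\Theta$ be compact intervals, and let $c$ be an interior point of $I$. Consider
\begin{equation}\label{sys}
x_{n+1}=f(x_n,\theta_n),\qquad \theta_{n+1}=\theta_n+\e\big(\omega(x_n,\theta_n)-y\big),
\end{equation}
where
\[
f_\theta(x)=f(x,\theta)=P(\theta)-s_\pm(\theta)|x-c|\qquad\text{for }\pm(x-c)\ge0 .
\]
The functions $P$ and $s_\pm$ are $C^2$. The observable $\omega$ is continuous on $I\times\Theta$, and $C^2$ on each of the rectangles $x\le c$ and $x\ge c$. The first assumption is the following.

\medskip\noindent
\textbf{(A1)} For all $\theta\in\Theta$, $s_\pm(\theta)>\sqrt2$ and $f_\theta(I)\subset I$.
\medskip

Each $f_\theta$ then has a unique invariant probability density $\rho_\theta$, which is mixing (Section 3). Define the \emph{mean response}, the Lyapunov exponent and the asymptotic variance by
\begin{gather*}
\Omega(\theta)=\int\omega(x,\theta)\rho_\theta(x)\,dx,\qquad \chi(\theta)=\int\log|f_\theta'|\,\rho_\theta\,dx,\\
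\sigma^2(\theta)=\int\hat\omega_\theta^2\rho_\theta\,dx+2\sum_{l\ge1}\int\hat\omega_\theta\,(\hat\omega_\theta\circ f_\theta^l)\,\rho_\theta\,dx,
\end{gather*}
where $\hat\omega_\theta=\omega(\cdot,\theta)-\Omega(\theta)$.

Write $c_i=c_i(\theta)=f_\theta^i(c)$. Call $\theta$ \emph{periodic} if $c_k=c$ for some $k\ge1$. For non-periodic $\theta$ put $\Pi_i=\prod_{l=1}^if_\theta'(c_l)$, with $\Pi_0=1$, and
\[
J(\theta)=\sum_{i\ge0}\frac{\partial_\theta f(c_i,\theta)}{\Pi_i},\qquad D(\theta)=\sum_{i\ge0}\frac{c_{i+1}}{\Pi_i},\qquad \Lambda(\theta)=\frac{J(\theta)}{D(\theta)} .
\]
Lemma~\ref{l:der} shows that $D$ is bounded away from zero. The other two assumptions are transversality and nondegeneracy.

\medskip\noindent
\textbf{(A2)} For each $k\ge1$ the equation $c_k(\theta)=c$ has finitely many solutions, and $\inf|J|>0$ over the non-periodic parameters.

\smallskip\noindent
\textbf{(A3)} $\sigma(\theta)>0$ for all $\theta\in\Theta$.
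\medskip

Fix the initial weight $\theta_0$ in the interior of $\Theta$. The averaged equation $\dot\theta=\Omega(\theta)-y$ moves $\theta$ to the right if $y<\Omega(\theta_0)$, and to the left if $y>\Omega(\theta_0)$. Call $y\ne\Omega(\theta_0)$ \emph{attainable} if a solution of $\Omega(\theta)=y$ lies in that direction, in the interior of $\Theta$. Let $\theta^*=\theta^*(y)$ be the first such solution. For almost every $\theta_0$ the attainable set points include an interval (see the remark after Lemma~\ref{l:pers}). Define the \emph{effective stiffness}
\[
\kappa_\e(y)=\frac{\Omega(\theta^*-\sqrt\e)-\Omega(\theta^*+\sqrt\e)}{2\sqrt\e}.
\]

In both theorems, $x_0$ is random with a density on $I$, the number $B>1$ is fixed, and the time $n=n(\e)$ satisfies
\[
\e^{-1}\log^2(1/\e)\le n\le\e^{-B}.
\]
The arrow $\Rightarrow$ denotes convergence in law as $\e\to0$, and $\cN$ is a standard normal variable.

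\begin{theorem}\label{t1}
Assume (A1)--(A3). For Lebesgue almost every attainable $y$ the following hold.
\begin{enumerate}
\item[(a)] As $u\to0$ from either side,
\[
\frac{y-\Omega(\theta^*+u)}{u}=\big(\log1/|u|\big)^{1/2+o(1)} .
\]
In particular $\kappa_\e=(\log1/\e)^{1/2+o(1)}$. The solution of the averaged equation from $\theta_0$ satisfies $|\theta(t)-\theta^*|=\exp(-t^{2+o(1)})$ as $t\to\infty$.
\item[(b)] With probability tending to one, the weight in \eqref{sys} stays in $\Theta$ up to time $n$, and
\[
\frac{\sqrt{2\kappa_\e/\e}}{\sigma(\theta^*)}\,(\theta_n-\theta^*)\ \Rightarrow\ \cN .
\]
\end{enumerate}
\end{theorem}

The term $o(1)$ in the exponent reflects real irregularity in $\e$, which has an exact law. Let $R$ be a Maxwell variable independent of $\cN$. Thus $R$ is the length of a standard Gaussian vector in $\mathbb R^3$, with density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r>0$.

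\begin{theorem}\label{t2}
Assume (A1)--(A3). Let $y$ be independent of $x_0$ and have any probability density on the attainable set points. With $\Lambda,\sigma,\chi$ evaluated at $\theta^*(y)$,
\begin{equation}\label{maxwell}
\frac{\sqrt{2\chi}}{|\Lambda|\sigma}\,\frac{\kappa_\e}{\sqrt{\log1/\e}}\ \Rightarrow\ R,
\end{equation}
and
\begin{equation}\label{law}
\Big(\frac{2\Lambda^2}{\sigma^2\chi}\Big)^{1/4}\,\frac{(\log1/\e)^{1/4}}{\sqrt\e}\,\big(\theta_n-\theta^*(y)\big)\ \Rightarrow\ \frac{\cN}{\sqrt R}.
\end{equation}
For almost every fixed attainable $y$, the ratio $\kappa_\e/\sqrt{\log1/\e}$ has lower limit $0$ and upper limit $\infty$.
\end{theorem}

Below, $C$ denotes large constants and $\tau\in(0,1)$ denotes rates. They may change from line to line. We write $A\asymp A'$ for $A/C\le A'\le CA$, and we set $\lambda=\min s_\pm>\sqrt2$.

\section{Dynamics on the Fast Time Scale}

Only (A1) is used in this section. Functions on $I$ are extended by zero, and $\Var$ is the variation on $\mathbb R$. Thus $\Var h$ dominates both the supremum and the $L^1$ norm of $h$, up to a constant. An expanding monotone map cannot send an interval into itself. Hence $c_2<c<c_1$, and $c_1-c\ge1/C$ by compactness.

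\subsection{Standard pairs}

Let $w$ be any function with the regularity of $\omega$, and let $\e\ge0$ be small. Put
\[
\Phi(x,\theta)=\big(f(x,\theta),\ \theta+\e w(x,\theta)\big),
\]
and suppose that $\Phi$ maps $I\times\Theta$ into itself. An \emph{$r$-pair} $(h,G)$ consists of a function $h\ge0$ of bounded variation, supported in a subinterval of $I$, and a $C^2$ map $G$ from that subinterval to $\Theta$ with $|G'|,|G''|\le r$. It represents the image of $h\,dx$ under $x\mapsto(x,G(x))$.

\begin{lemma}\label{l:growth}
There are $r_0>0$ and $C_0$ with the following property. If $C_0\e\le r\le r_0$, the image of an $r$-pair $(h,G)$ under $\Phi^n$ is a sum of $r$-pairs $(h_\alpha,G_\alpha)$, indexed by the itineraries $\alpha\in\{-,+\}^n$, and
\[
\sum_\alpha\Var h_\alpha\le C\tau^n\Var h+C\int h .
\]
\end{lemma}

\begin{proof}
On either side of $c$ let $\phi(x)=f(x,G(x))$. For small $r_0$ we have $|\phi'|\ge\lambda_1>\sqrt2$ and $|\phi''|\le Cr$. The image pair is given by
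\[
\tilde h=(h1_\pm/|\phi'|)\circ\phi^{-1},\qquad \tilde G\circ\phi=G+\e w(\cdot,G).
\]
Differentiating gives $|\tilde G'|\le(r+C\e)/\lambda_1$ and $|\tilde G''|\le(r+C\e+Cr^2)/\lambda_1^2$. Both are at most $r$ if $C_0$ is large and $r_0$ is small.

In two steps the support is cut at $c$, and at most once on each side of $c$, where $\phi=c$. These cuts are at least $1/C$ apart, since $c_1-c\ge1/C$. A cut at $\xi$ adds at most $h(\xi-)+h(\xi+)$ to the variation. This is bounded by the variation of $h$ on a small neighborhood of $\xi$, plus $C\int h$. The neighborhoods can be taken disjoint, so the pieces have total variation at most $2\Var h+C\int h$.

On each piece the two-step map has slope at least $\lambda_1^2$ and bounded second derivative. So after two steps the total variation is at most $2\lambda_1^{-2}\Var h+C\int h$. Iterate this inequality, and note that one extra step costs a bounded factor.
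\end{proof}

\begin{lemma}\label{l:couple}
Let $(h,G)$ be an $r$-pair of mass one, with $C_0\e\le r\le r_0$ and $|G-\bar\theta|\le r$. Let $(x_i,\theta_i)$ be the $\Phi$-orbit started from this pair. Let $\bar x_i$ be the $f_{\bar\theta}$-orbit started from $h\,dx$. For each $n\ge1$ the two can be coupled so that, outside an event of probability $Crn^2\Var h$, they have the same itinerary of length $n$ and $|x_i-\bar x_i|\le Crn$ for all $i\le n$.
\end{lemma}

\begin{proof}
We may assume that $rn$ is small. At step $i$ we have $|\theta_i-\bar\theta|\le Cr(i+1)$. So each map $\phi$ occurring at that step is $Cr(i+1)$-close in $C^1$ to the corresponding branch $\bar\phi$ of $f_{\bar\theta}$. Extend $\phi$ to $\mathbb R$ by keeping $\phi-\bar\phi$ constant outside its domain.

For any $g$ of bounded variation,
\[
\|g\circ\phi^{-1}-g\circ\bar\phi^{-1}\|_{L^1}\le\|\phi-\bar\phi\|_\infty\Var g .
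\]
This is clear for a single jump, and follows in general by superposition. Hence one true step and one frozen step, applied to the same density $g$, differ in $L^1$ by at most $Cr(i+1)\Var g$. Frozen steps do not increase the sum of the $L^1$ norms. Telescoping and Lemma~\ref{l:growth} give
\[
\sum_\alpha\|h_\alpha-\bar h_\alpha\|_{L^1}\le Crn^2\Var h ,
\]
where $\bar h_\alpha$ are the frozen densities.

We can therefore couple the orbits to have the same itinerary and $x_n=\bar x_n$, outside an event of that probability. On the good event, $|x_i-\bar x_i|\le\lambda^{-1}(|x_{i+1}-\bar x_{i+1}|+Crn)$. Backward induction finishes the proof.
\end{proof}

\subsection{The frozen maps}

Let $\cL_\theta$ be the transfer operator of $f_\theta$. Lemma~\ref{l:growth} with $\e=0$ and constant $G$ is a uniform Lasota--Yorke inequality. So $\cL_\theta$ is quasi-compact on functions of bounded variation. Its peripheral spectrum comes from finitely many densities of bounded variation, with essentially disjoint supports that $f_\theta$ permutes \cite{HK}.

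If an interval $K$ and its image do not both contain $c$, then $|f_\theta^2K|\ge(\lambda^2/2)|K|$. So two consecutive images of $K$ eventually contain $c$, and all later images contain $[c_2,c_1]$. Consequently there is only one peripheral density $\rho_\theta$. It is bounded below on some interval, and therefore on $[c_2,c_1]$.

The proof of Lemma~\ref{l:couple} gives $\|(\cL_\theta-\cL_{\theta'})h\|_{L^1}\le C|\theta-\theta'|\Var h$. By the Keller--Liverani theorem \cite{KL}, a uniform Lasota--Yorke inequality and such a bound make the spectral gap locally uniform. By compactness, for all $\theta\in\Theta$,
\begin{equation}\label{gap}
\Var\Big(\cL_\theta^nh-\rho_\theta\int h\Big)\le C\tau^n\Var h .
\end{equation}

We need two standard consequences. First, let $\Var\varphi\le C$ and $\int\varphi\rho_\theta=0$. For small real $s$, the operator $h\mapsto\cL_\theta(e^{s\varphi}h)$ has a simple leading eigenvalue $e^{O(s^2)}$. Chernoff's bound then shows that, if $x$ has density $h$,
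\begin{equation}\label{tail}
\mathbb P\Big(\Big|\sum_{i=i_0}^{i_0+l-1}\varphi(f_\theta^ix)\Big|>t\Big)\le C\,\Var h\;e^{-t^2/(Cl)}\qquad(i_0\ge0,\ l\ge1,\ t>0).
\end{equation}
Second, combine \eqref{gap} with Lemma~\ref{l:couple}, taking $r=|\theta-\theta'|$ and $n\asymp\log(1/r)$. This shows that $\sigma^2$ and $\chi$ are $\frac12$-H\"older, and that $\Omega$ has modulus of continuity $Cr\log^2(1/r)$.

\section{Fine Structure of the Mean Response}

From now on (A2) and (A3) are also assumed. Put
\[
S_k(\theta)=\sum_{i=1}^k\hat\omega_\theta(c_i(\theta)),\qquad J_k=\sum_{i<k}\frac{\partial_\theta f(c_i,\theta)}{\Pi_i}.
\]

\subsection{The derivative at finite time}

Fix a Lipschitz probability density $h_0$ on $\mathbb R$, supported in $I$. Let $\Omega_q(\theta)=\int\omega(f_\theta^qx,\theta)h_0(x)\,dx$. This function is Lipschitz, and $|\Omega-\Omega_q|\le C\tau^q$ by \eqref{gap}.

\begin{lemma}\label{l:der}
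Uniformly in $q$ and in non-periodic $\theta$, we have $|D|\asymp1$ and
\[
\Omega_q'(\theta)=\Lambda(\theta)S_q(\theta)+O(1).
\]
\end{lemma}

\begin{proof}
Drop $\theta$ from the notation. Put $h_l=\cL^lh_0$, $\beta=1/s_-+1/s_+$ and $V=\partial_\theta f$. If $h$ is continuous at $c$, integration by parts gives the identity of measures
\[
d(\cL h)=f_*(dh/f')-\beta h(c)\delta_{c_1}.
\]
The point $c$ is not periodic. By induction, every $h_l$ is continuous at $c$, and
\begin{equation}\label{dh}
dh_l=-\beta\sum_{i=1}^l\frac{h_{l-i}(c)}{\Pi_{i-1}}\,\delta_{c_i}+e_l ,
\end{equation}
where $e_l$ is absolutely continuous with total variation at most $C\lambda^{-l}$.

By \eqref{gap}, $h_l(c)=\rho(c)+O(\tau^l)$, where $\rho(c)$ denotes the limit. Since $\int x\,dh_l=-1$, letting $l\to\infty$ in \eqref{dh} gives $\beta\rho(c)D=1$. Both $\rho(c)$ and $D$ are bounded, so $|D|\asymp1$.

The chain rule and another integration by parts give
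\[
\Omega_q'=O(1)+\sum_{l<q}\int(\hat\omega\circ f^{q-l})'\,\frac V{f'}\,h_l\,dx=O(1)-\sum_{l<q}\int\hat\omega\circ f^{q-l}\;d\Big(\frac V{f'}h_l\Big).
\]
The last measure equals
\[
(V/f')'h_l\,dx+(V/f')\,dh_l-\beta V(c)h_l(c)\delta_c ,
\]
where $(V/f')'$ is constant on each side of $c$. The first term contributes $O(\tau^{q-l})$ by \eqref{gap}, and $e_l$ contributes $O(\lambda^{-l})$. Collecting the atoms, we find
\[
\Omega_q'=\beta\sum_{l<q}\sum_{i=0}^lh_{l-i}(c)\frac{V(c_i)}{\Pi_i}\hat\omega(c_{q-l+i})+O(1)=\beta\sum_{k=1}^qh_{q-k}(c)J_k\,\hat\omega(c_k)+O(1).
\]
Now use $J_k=J+O(\lambda^{-k})$ and $\beta h_{q-k}(c)=1/D+O(\tau^{q-k})$.
\end{proof}

For an interval $K'=[s,t]$ write $[\Omega]_{K'}=(\Omega(t)-\Omega(s))/(t-s)$. Taking $q\asymp\log(1/|K'|)$ in the lemma recovers Keller's bound
\begin{equation}\label{loglip}
\big|[\Omega]_{K'}\big|\le C\log(C/|K'|).
\end{equation}

\subsection{Regular intervals}

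Fix a compact interval $\Theta_1$ in the interior of $\Theta$, and let $\cD_j$ be its partition into $2^j$ equal intervals. Let $K_j(\theta)\in\cD_j$ contain $\theta$, and put
\[
M_j(\theta)=[\Omega]_{K_j(\theta)} .
\]
Then $M_j$ is a martingale for normalized Lebesgue measure on $\Theta_1$, and $|M_j|\le Cj$. Throughout, $j$ is large, and
\[
L_j=\log^2j,\qquad\eta_j=e^{-L_j}.
\]
For $K\in\cD_j$ let $\hat K$ be the concentric interval of triple length. Let $k(K)$ be the supremum of those $k$ for which $|c_i(\hat K)|\le\eta_j$ for all $i\le k$. Call $K$ \emph{regular} if $c\notin c_i(\hat K)$ for $1\le i\le k(K)$.

\begin{lemma}\label{l:reg}
The irregular intervals of $\cD_j$ have total length at most $Cj\eta_j$. If $K\in\cD_j$ is regular and $k=k(K)$, the following hold.
\begin{enumerate}
\item[(i)] $k\asymp j$, and $|\Pi_{k-1}|\asymp2^j\eta_j$ on $\hat K$. Over the non-periodic parameters in $\hat K$, the function $\Lambda$ varies by $O(e^{-j/C})$.
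\item[(ii)] If $\theta$ is uniform on an interval $K'\subset\hat K$, the law of $(c_k(\theta),\theta)$ is an $r$-pair with $r=C2^{-j}/\eta_j$ and $\Var h\le C|K|/(\eta_j|K'|)$.
\item[(iii)] For every interval $K'\subset\hat K$ and every non-periodic $\theta\in\hat K$,
\[
[\Omega]_{K'}=\Lambda(\theta)S_k(\theta)+O\big(L_j+\log(|\hat K|/|K'|)\big).
\]
The same estimate holds with $M_j|_K$ in place of $\Lambda(\theta)S_k(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an interval where $c_1,\dots,c_{k-1}$ avoid $c$, differentiating $c_{i+1}=f(c_i,\theta)$ gives
\begin{equation}\label{par}
c_k'=\Pi_{k-1}J_k,\qquad|c_k''|\le Ck|\Pi_{k-1}| .
\end{equation}
By (A2) there is $k_0$ such that $|J_k|\asymp1$ on such an interval whenever $k\ge k_0$. Enlarge $k_0$ if necessary. Then the image of Lebesgue measure under $\theta\mapsto(c_{k_0}(\theta),\theta)$ is a finite sum of $r_0$-pairs. Lemma~\ref{l:growth} with $\e=0$ shows that the distribution of $c_i$ has a density bounded by $C$, for all $i\ge k_0$.

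Let $K$ be irregular, and let $i$ be the first time with $c\in c_i(\hat K)$. If $i<k_0$, then $\hat K$ contains one of finitely many parameters. Otherwise \eqref{par} gives $i\le Cj$, and $|c_i-c|\le\eta_j$ on $K$. Summing over $i$ proves the bound on the total length.

Now let $K$ be regular. For $i\le k$, the product $\Pi_i$ varies on $\hat K$ by a factor $1+O(i2^{-j})$. Maximality of $k$ and \eqref{par} give $|\Pi_{k-1}|\asymp2^j\eta_j$, and hence $k\asymp j$. Each of the first $k$ terms of $J$ and $D$ varies by $O(j2^{-j})$ on $\hat K$, and the remaining terms sum to $O(\lambda^{-k})$. This proves (i). Statement (ii) follows from \eqref{par}, with $G=c_k^{-1}$ and $h=|G'|/|K'|$.

For (iii), note that $\Lambda S_k$ varies by $O(j\eta_j)=o(1)$ over the non-periodic parameters in $\hat K$. If $|K'|<2^{-j/2}|K|$, the claim follows from \eqref{loglip}. Otherwise take $q=Cj\ge k$ with $\tau^q\le4^{-j}$. By Lemma~\ref{l:der}, $[\Omega]_{K'}$ is the average of $\Lambda S_q$ over $K'$, up to $O(1)$.

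It remains to average the terms with $k<i\le q$. In these terms we may freeze $\Lambda$ and $\hat\omega$ at the given $\theta$, at an exponentially small cost. By (ii), Lemma~\ref{l:couple} and \eqref{gap}, the $i$-th average is
\[
O\big(\min\{1,\tau^{i-k}\Var h\}\big)+O(2^{-j/3}).
\]
The sum of these is $O(\log\Var h)=O(L_j+\log(|\hat K|/|K'|))$. The last assertion follows by comparing with the case $K'=K$.
\end{proof}

\subsection{Variance per scale}

Put
\[
m_j=\lceil\log^{30}j\rceil,\qquad j^+=j+m_j,\qquad v(\theta)=\frac{\Lambda(\theta)^2\sigma(\theta)^2\log2}{\chi(\theta)} .
\]
Then $v\asymp1$, and $v$ varies by $O(e^{-j/C})$ over the non-periodic parameters in a regular $K\in\cD_j$.

Call $K\in\cD_j$ \emph{good} if it is regular and the irregular intervals of $\cD_{j^+}$ fill at most a fraction $\eta_j^{1/2}$ of it. By Markov's inequality,
\begin{equation}\label{bad}
\text{the intervals of $\cD_j$ that are not good have total length at most }Cj\eta_j^{1/2}.
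\end{equation}
This bound decays faster than any power of $j$.

\begin{lemma}\label{l:var}
Let $K\in\cD_j$ be good, and let $\bar\theta\in K$ be non-periodic. Then $|M_{j^+}-M_j|\le Cm_j$ on $K$. Uniformly as $j\to\infty$,
\[
\frac1{|K|}\int_K(M_{j^+}-M_j)^2\,d\theta=m_j\,v(\bar\theta)\,(1+o(1)).
\]
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{l:reg}(iii). Write $m=m_j$ and $k=k(K)$. Let $\theta$ be uniform on $K$, and put $x_i=c_{k+i}(\theta)$. Below, $\Lambda,\hat\omega,\chi,\sigma$ are frozen at $\bar\theta$.

Suppose that $K'=K_{j^+}(\theta)$ is regular, and put $l=k(K')-k$. Apply Lemma~\ref{l:reg} to both $K$ and $K'$. Since $\eta_{j^+}\asymp\eta_j$, we get $0<l\le Cm$ and
\begin{equation}\label{incr}
\sum_{i<l}\log|f_\theta'(x_i)|=m\log2+O(1),\qquad M_{j^+}-M_j=\Lambda\sum_{i=1}^l\hat\omega(x_i)+O(L_j).
\end{equation}
By Lemmas~\ref{l:reg}(ii) and \ref{l:couple}, we may replace $(x_i)_{i\le Cm}$ by an orbit of $f_{\bar\theta}$ whose initial density has $\Var h\le C/\eta_j$. The exceptional probability and the errors are exponentially small in $j$.

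Apply \eqref{tail} and a union bound. Outside probability $Cm^2\eta_j^{-1}\exp(-m^{2/15}/C)\le\eta_j$, both of the following hold.
\begin{itemize}
\item All partial sums of $\log|f'|-\chi$ up to time $Cm$ are at most $m^{2/3}$ in modulus.
\item All sums of $\hat\omega$ over at most $Cm^{2/3}$ consecutive times up to $Cm$ are at most $m^{2/5}$ in modulus.
\end{itemize}
Then \eqref{incr} gives $l=l_*+O(m^{2/3})$, where $l_*=\lfloor m\log2/\chi\rfloor$. Hence
\[
M_{j^+}-M_j=\Lambda\sum_{i=1}^{l_*}\hat\omega(x_i)+O(m^{2/5}).
\]
The exceptional events, including irregularity of $K'$, have probability $O(\eta_j^{1/2})$. On them both sides are $O(m)$, so they are negligible in $L^2$.

Finally, the first $CL_j$ terms of the sum contribute $O(L_j)$. After that time the density is within $\eta_j$ of $\rho_{\bar\theta}$, by \eqref{gap}. So the second moment of the sum is $l_*\sigma^2(1+o(1))$.
\end{proof}

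Fix a large $j_0$. We call $j_0,\,j_0^+,\,(j_0^+)^+,\dots$ the \emph{block times}.

\section{The Equilibrium Selected by Learning}

We first show that the slopes rarely keep one sign for long.

\begin{lemma}\label{l:pers}
Fix $C_1$ and $0<\delta<1/4$. Let $E_n$ be the set of $\theta\in\Theta_1$ such that $M_j(\theta)\le C_1L_j$ for all $j\in[n^\delta,n]$ for which $K_j(\theta)$ is regular. Then $|E_n|\le Cn^{\delta-1/2}$. The same holds with $-M_j$ in place of $M_j$.
\end{lemma}

\begin{proof}
Use normalized Lebesgue measure. Start at the first block time $j_1\ge n^\delta$, where $|M_{j_1}|\le Cn^\delta$. Let $T$ be the first block time $j\ge j_1$ at which one of the following occurs:
\[
K_j\text{ is not good},\qquad M_j>C_1L_j,\qquad M_j<-\sqrt n,\qquad j^+>n .
\]
Up to time $T$ the increments are $O(m_n)$. So for a suitable constant $C_2$, the martingale $W_j=C_2n^\delta-M_{j\wedge T}$ takes values in $[0,2\sqrt n]$. Its mean is at most $Cn^\delta$.

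The third alternative therefore has probability at most $Cn^{\delta-1/2}$. By Lemma~\ref{l:var} and orthogonality of the increments,
\[
\E(T-j_1)\le C\,\E W_T^2\le C\sqrt n\,\E W_T\le Cn^{\delta+1/2}.
\]
So the fourth alternative also has probability at most $Cn^{\delta-1/2}$. The first has probability $O(1/n)$ by \eqref{bad}. On $E_n$ the second cannot occur without the first. The argument is symmetric under $M\mapsto-M$.
\end{proof}

\noindent\emph{Remark.} Suppose $\Omega(t)\ge\Omega(\theta)$ for all $t>\theta$. By Lemma~\ref{l:reg}(iii), $-M_j(\theta)\le CL_j$ whenever $K_j(\theta)$ is regular. Such $\theta$ form a null set by the lemma. So almost every $\theta_0$ has an interval of attainable set points.

\medskip
From now on we consider $y<\Omega(\theta_0)$. The other case follows by changing the signs of $\theta$, $\omega$ and $y$. Let $\nu$ be the image of Lebesgue measure on these attainable set points under $y\mapsto\theta^*(y)$. Since $\Omega(\theta^*(y))=y$, the measure $\nu$ has no atoms, and $\nu(K)\le|\Omega(K)|$ for every interval $K$. It is carried by the \emph{records}, meaning the points $\theta>\theta_0$ with $\Omega(t)>\Omega(\theta)$ for all $t\in[\theta_0,\theta)$.

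Take $\Theta_1$ strictly to the right of $\theta_0$. For $K\in\cD_j$, the bound \eqref{loglip} and Lemma~\ref{l:reg}(iii) give
\begin{equation}\label{nu}
\nu(K)\le Cj|K|,\qquad\text{and}\qquad\nu(K)\le\big(|M_j|+CL_j\big)|K|\quad\text{if $K$ is regular}.
\end{equation}

\begin{proposition}\label{p:bessel}
For $\nu$-almost every $\theta\in\Theta_1$, the interval $K_j(\theta)$ is good for all large $j$, and $-M_j(\theta)=j^{1/2+o(1)}$. Under any probability measure on $\Theta_1$ that is absolutely continuous with respect to $\nu$, the variable $-M_j/\sqrt{jv(\theta)}$ converges in law to $R$.
\end{proposition}

\begin{proof}
\emph{Step 1: the lower bound.} Eventual goodness follows from \eqref{bad}, \eqref{nu} and the Borel--Cantelli lemma.

Suppose a regular $K\in\cD_j$ contains a record $\theta$, with $j$ large. The slope of $\Omega$ over $[\theta-|K|,\theta]$ is negative. So Lemma~\ref{l:reg}(iii) gives $M_j\le C_1L_j$ on $K$. Hence every interval of $\cD_n$ that contains a record lies in $E_n$. In particular, the records form a Lebesgue null set.

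Consider the regular intervals $K\in\cD_j$, with $n\le j\le2n$, that contain a record and have $|M_j|\le n^{1/2-2\delta}$. The maximal ones are disjoint subsets of $E_n$. By \eqref{nu} and Lemma~\ref{l:pers}, their total $\nu$-measure is at most
\[
Cn^{1/2-2\delta}|E_n|\le Cn^{-\delta}.
\]
This is summable along $n=2^i$. Since $\delta$ is arbitrary and $M_j\le C_1L_j$, we obtain $-M_j\ge j^{1/2-o(1)}$ at $\nu$-almost every point.

\emph{Step 2: a change of measure.} Fix a large block time $j_*$, and a good $K_*\in\cD_{j_*}$ on which $M_{j_*}\le-j_*^{1/3}$. On $K_*$, let $T$ be the first block time $j\ge j_*$ at which $K_j$ is not good or $M_j>-j^{1/3}$. By Step 1, countably many of the sets $\{T=\infty\}$, for different $K_*$, cover $\nu$-almost all of $\Theta_1$. It suffices to work on one of them.

Along block times, $H_j=-M_{j\wedge T}$ is a martingale on $K_*$. It is positive, because its increments are $O(m_j)=o(j^{1/3})$. Therefore
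\[
Q(K)=\int_KH_j\,d\theta\qquad(K\in\cD_j,\ K\subset K_*)
\]
defines a finite measure on the space of nested sequences of dyadic intervals. Having no atoms, $\nu$ can be regarded as a measure on the same space. If $T>j$ on $K\in\cD_j$, then \eqref{nu} gives $\nu(K)\le2Q(K)$. Hence
\begin{equation}\label{ac}
\nu|_{\{T=\infty\}}\le2Q .
\end{equation}

\emph{Step 3: moments under $Q$.} Choose a non-periodic point in each dyadic interval. Let $v_j$ be the value of $v$ at the point chosen in $K_j$, and put $Z_j=H_j/\sqrt{v_j}$. Let $K\in\cD_j$ have $T>j$, and write $\Delta=H_{j^+}-H_j$ on $K$. Since $|\Delta|=o(H_j)$, for each integer $p\ge1$ we have
\[
H_{j^+}^{2p+1}=H_j^{2p+1}+(2p+1)H_j^{2p}\Delta+p(2p+1)H_j^{2p-1}\Delta^2(1+o(1)).
\]
Average over $K$ and divide by $H_j$. We use Lemma~\ref{l:var}, the bound $Z_j\le Cj$, and $v_{j^+}=v_j+O(e^{-j/C})$. The result is
\begin{equation}\label{rec}
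\frac1{Q(K)}\int_KZ_{j^+}^{2p}\,dQ=Z_j^{2p}+p(2p+1)\,m_j\,Z_j^{2p-2}(1+o(1)).
\end{equation}

Let $U$ be a finite union of dyadic intervals, and put
\[
\mu_p(j)=\int_{U\cap\{T>j\}}Z_j^{2p}\,dQ,\qquad\mu=Q(U\cap\{T=\infty\}).
\]
For large $j$, summing \eqref{rec} gives
\[
\mu_p(j^+)-\mu_p(j)=p(2p+1)\,m_j\,\mu_{p-1}(j)(1+o(1))-\int_{U\cap\{T=j^+\}}Z_{j^+}^{2p}\,dQ .
\]
Add up the subtracted terms as far as time $j$. Stopping at the level $j^{1/3}$ contributes $O(j^{2p/3})$. Stopping at an interval that is not good contributes $O(1)$, by \eqref{bad} and $H_j\le Cj$. Both are $o(j^p)$. Since $\mu_0(j)\to\mu$, induction on $p$ yields
\[
j^{-p}\mu_p(j)\ \longrightarrow\ 3\cdot5\cdots(2p+1)\,\mu=\mu\,\E R^{2p}.
\]

These moments determine the law of $R^2$. Also $Q(j<T<\infty)\to0$. So for every bounded continuous $\varphi$,
\[
\int_{U\cap\{T=\infty\}}\varphi(Z_j/\sqrt j)\,dQ\ \longrightarrow\ Q(U\cap\{T=\infty\})\;\E\varphi(R).
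\]
By density, the indicator of $U$ may be replaced by any function in $L^1(Q)$. With \eqref{ac} this proves convergence in law along block times. The bounds $\mu_p(j)\le Cj^p$ and the Borel--Cantelli lemma give $Z_j\le j^{1/2+o(1)}$ almost everywhere on $\{T=\infty\}$.

Finally, $v_j\to v(\theta)$ at $\nu$-almost every point of this set. Between block times, $M_j$ changes by $O(m_j)$, by Lemma~\ref{l:reg}(iii). So both conclusions hold along all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a) and of \eqref{maxwell}]
Exhaust the parameters to the right of $\theta_0$ by intervals $\Theta_1$. Given a small $u$, choose $j$ with $|K_{j+1}|<|u|\le|K_j|$. By Lemma~\ref{l:reg}(iii), the slope of $\Omega$ between $\theta^*$ and $\theta^*+u$ is $M_j(\theta^*)+O(L_j)$. Proposition~\ref{p:bessel} now gives the first claim of (a).

Along the averaged solution, $s=\log(1/|\theta-\theta^*|)$ satisfies $\dot s=s^{1/2+o(1)}$. Hence $s=t^{2+o(1)}$.

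Taking $|u|=\sqrt\e$ gives $\kappa_\e=-M_j+O(L_j)$, with $j=\log(1/\e)/(2\log2)+O(1)$. For this $j$,
\[
jv\sim\frac{\Lambda^2\sigma^2\log(1/\e)}{2\chi}.
\]
A density for $y$ gives a law for $\theta^*$ that is absolutely continuous with respect to $\nu$. So \eqref{maxwell} follows from Proposition~\ref{p:bessel}.
\end{proof}

\section{Fluctuations of the Weight}

\subsection{One step of the coupled system}

Let $\Phi$ and $w$ be as in Section 3, with $\theta_0$ fixed and $x_0$ having a density of bounded variation. Let $g(\theta)=\int w(\cdot,\theta)\rho_\theta$, and let $\sigma^2(\theta)$ be the asymptotic variance of $w(\cdot,\theta)$. Put $N=\lceil\log^2(1/\e)\rceil$. For a fixed $\psi\in C^3$, let $\psi_i(\theta)$ be the supremum of $|\psi^{(i)}|$ within distance $C\e N$ of $\theta$.

\begin{lemma}\label{l:gen}
For every $B'$, uniformly in $n\ge2N$,
\begin{align*}
\E\big[\psi(\theta_{n+1})-\psi(\theta_n)\big]={}&\E\Big[\big(\e g\psi'+\tfrac12\e^2\sigma^2\psi''\big)(\theta_n)\Big]\\
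&+O\Big(\e^2N^4\,\E\Big[\big(\psi_1+(|g|+\sqrt\e)\psi_2+\e\psi_3\big)(\theta_n)\Big]\Big)+O(\e^{B'}).
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:growth}, the law at time $n-2N$ is a sum of $C_0\e$-pairs whose variations add up to at most $C$. Fix one of them, and let $\bar\theta$ be a value of its function $G$. Write $w_i=w(x_i,\theta_i)$. Since $|\theta_n-\bar\theta|\le C\e N$, Taylor's formula gives
\[
\psi(\theta_{n+1})-\psi(\theta_n)=\e\psi'(\bar\theta)w_n+\e^2\psi''(\bar\theta)\Big(\frac{\theta_n-\bar\theta}\e\,w_n+\frac{w_n^2}2\Big)+O(\e^3N^2\psi_3).
\]

Let $(h,G)$ be a descendant of the chosen pair at time $n-N$, normalized to mass one. On this pair,
\[
\frac{\theta_n-\bar\theta}\e=\frac{G(x_{n-N})-\bar\theta}\e+\sum_{i=n-N}^{n-1}w_i .
\]
The first term is $O(N)$ and has a bounded Lipschitz constant. Apply Lemma~\ref{l:couple} for $N$ steps with $r=C\e N$, and then apply \eqref{gap} to the frozen orbit. We get
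\begin{align*}
\E w_n&=g(\bar\theta)+O(\e N^3\Var h),\\
\E\Big(\frac{\theta_n-\bar\theta}\e\,w_n+\frac{w_n^2}2\Big)&=\tfrac12\sigma^2(\bar\theta)+O\big(N|g(\bar\theta)|+\e N^4\Var h\big).
\end{align*}
In the second line, the terms with $i\ge n-N/2$ supply the covariances in $\sigma^2$, up to $O(g^2+\tau^{N/2}\Var h)$ each. The earlier terms are $O(|g|+\tau^{N/2}\Var h)$ each.

By Lemma~\ref{l:growth}, the variations of the unnormalized descendants add up to at most $C$ times the mass of the chosen pair, plus $C\tau^N$ times its variation. Summed over all pairs, the latter part contributes $O(\e^{B'})$.

It remains to replace $\bar\theta$ by $\theta_n$. By the moduli of continuity in Section 3, this changes $g$ by $O(\e N^2)$ and $\sigma^2$ by $O(\sqrt{\e N})$. It changes $\psi^{(i)}$ by $O(\e N\psi_{i+1})$. All these changes fit within the stated error.
\end{proof}

\subsection{The limit law}

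\begin{proof}[Proof of Theorem~\ref{t1}(b)]
Fix $y$ such that $\theta^*>\theta_0$ satisfies the almost sure conclusions of Proposition~\ref{p:bessel}. By approximation in $L^1$, we may assume that the density of $x_0$ has bounded variation. Put $u=\theta-\theta^*$. By part (a) and the definition of $\theta^*$, there is $\delta>0$ such that
\[
(\Omega(\theta)-y)\,u\le-u^2/C\qquad\text{on }[\theta_0-2\delta,\theta^*+2\delta]\subset\Theta .
\]

\emph{Step 1: a confined system.} Let $\Theta_2=[\theta_0-\delta,\theta^*+\delta]$. Choose a smooth nondecreasing $\pi:\mathbb R\to[\theta_0-2\delta,\theta^*+2\delta]$ that is the identity on $\Theta_2$. Choose a smooth nondecreasing $\zeta$ that vanishes on $\Theta_2$ and equals $\pm(1+\sup|\omega-y|)$ near $\pm\infty$. Replace $f$ by $f(x,\pi(\theta))$, and take
\[
w=\omega(x,\pi(\theta))-y-\zeta(\theta).
\]
The new system preserves a compact interval of parameters. On that interval (A1) holds and $g(\theta)u\le-u^2/C$. The new system agrees with \eqref{sys} until $\theta_n$ leaves $\Theta_2$.

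\emph{Step 2: rough bounds.} Let $d(\theta)$ be the distance from $\theta$ to $[\theta_0,\theta^*]$, or else to $\{\theta^*\}$. Take $\psi=d^k$ with $k\ge4$ even. Then $g\psi'\le-\psi/C$. The other terms in Lemma~\ref{l:gen} are $O(\e^2N^4\,\E(d+\e N)^{k-2})$. Young's inequality gives
\[
\E\psi(\theta_{n+1})\le(1-\e/C)\,\E\psi(\theta_n)+C\e(\e N^4)^{k/2}\qquad(n\ge2N),
\]
with constants depending on $k$.

For the first choice of $d$, we have $d(\theta_n)\le C\e N$ up to time $2N$. So $\E\,d(\theta_n)^k\le C(\e N^4)^{k/2}$ for all $n$. Take $k$ large and use a union bound. The probability of leaving $\Theta_2$ before time $\e^{-B}$ tends to zero, so it suffices to study the confined system.

The second choice of $d$ gives, for every $k$ and every $\gamma>0$,
\begin{equation}\label{rough}
\E|u_n|^k\le C(\sqrt\e N^2)^k\qquad(n\ge\gamma N/\e).
\end{equation}

\emph{Step 3: the drift is nearly linear.} Write $\kappa=\kappa_\e$, $\ell=\sqrt{\e/\kappa}$ and $z=u/\ell$. For small $\e$ we have $N^{1/5}\le\kappa\le N$.

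Apply Lemma~\ref{l:reg}(iii) to the dyadic interval around $\theta^*$ whose length lies in $[\sqrt\e N^3,2\sqrt\e N^3)$. Its generation satisfies $L_j\asymp\log^2N$. The slope defining $\kappa$ and the slope between $\theta^*$ and $\theta^*+u$ are both compared with the same $M_j$. For $|u|\le\sqrt\e N^3$ this gives
\begin{equation}\label{lin}
|g(\theta^*+u)+\kappa u|\le C(\log N)^2\big(|u|+\sqrt\e/N\big)=o(1)\,\kappa\ell\,(1+|z|).
\end{equation}
For all $u$ we have $|g|\le CN(|u|+\e)$. By \eqref{rough}, the event $|u_n|>\sqrt\e N^3$ has probability smaller than any power of $1/N$, while each moment of $z_n$ is at most a power of $N$. By the Cauchy--Schwarz inequality, this event contributes $o(1)$ to the expectations below.

\emph{Step 4: moments.} Apply Lemma~\ref{l:gen} to $\psi=u^k$ and divide by $\ell^k$. By \eqref{rough}, the error terms are $O(\e^{3/2}N^C)=o(\e\kappa)$. Use \eqref{lin} and the H\"older continuity of $\sigma^2$. Uniformly in $n\ge\gamma N/\e$,
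\[
\E z_{n+1}^k=(1-k\e\kappa)\,\E z_n^k+\e\kappa\Big(\tfrac12k(k-1)\sigma^2(\theta^*)\,\E z_n^{k-2}+o(1)\big(1+\E|z_n|^k\big)\Big).
\]
The starting values are at most a power of $N$. They are forgotten after a further $\gamma N/\e$ steps, and $\gamma>0$ is arbitrary.

Induction on even $k$ now shows that $\E z_n^k$ converges to the $k$-th moment of a centered Gaussian with variance $\sigma^2(\theta^*)/2$. The convergence is uniform for $n\ge\gamma N/\e$. All absolute moments are then bounded, and the same recursion shows that the odd moments tend to zero. The method of moments completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t2}]
Condition on $y$. For almost every $y$, the conditional characteristic function of the variable in Theorem~\ref{t1}(b) converges to that of $\cN$. The variable in \eqref{maxwell} depends on $y$ alone. By dominated convergence, the two converge jointly to the independent pair $(\cN,R)$. Dividing the first by the square root of the second gives \eqref{law}.

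Suppose the upper limit of the variable in \eqref{maxwell} were at most some constant, on a set of $y$ of positive measure. Take $y$ uniform on that set. This contradicts \eqref{maxwell}, because $R$ is unbounded. The lower limit is treated in the same way, because $R$ takes arbitrarily small values with positive probability.
\end{proof}

\section{Learning with Chaos}

We return to the network \eqref{net}. For it, transversality and nondegeneracy hold automatically, and the constant $\Lambda$ is explicit.

\begin{corollary}
Let $a>b>0$. Let $\Theta$ be a compact interval on which
\[
\theta\min(a-b,b)>\sqrt2,\qquad\theta\,b(a-b)\le a .
\]
Let the common weight follow $\theta_{n+1}=\theta_n+\e(\omega-y)$, where $\omega$ is one of $\pm X_n$ and $\pm X_n^2$. Then (A1)--(A3) hold on $I=[0,1/b]$, and $\Lambda(\theta)=1/\theta$. Theorems~\ref{t1} and \ref{t2} therefore apply.
\end{corollary}

\begin{proof}
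The slopes are $\theta(a-b)$ and $-\theta b$, and the maximum value is $\theta(a-b)/a\le1/b$. This gives (A1).

Since $\partial_\theta f=f/\theta$, we have $J=D/\theta$. So $\Lambda=1/\theta$, and $|J|\asymp1$ by Lemma~\ref{l:der}, whose proof uses only (A1). On an interval of constant itinerary, $c_k(\theta)$ is a polynomial of degree exactly $k$. By induction, $c_k(\theta)=c$ has finitely many solutions. This gives (A2).

For (A3), fix $\theta$ and put $\Gamma=\rho^{-1}\sum_{l\ge1}\cL^l(\hat\omega\rho)$ on the support of $\rho$. This function has bounded variation on $[c_2,c_1]$, by \eqref{gap} and the lower bound on $\rho$. The usual martingale--coboundary decomposition gives
\[
\sigma^2=\int(\hat\omega-\Gamma\circ f+\Gamma)^2\rho\,dx .
\]
Suppose $\sigma=0$. Let $p\in(c,c_1)$ be the fixed point of the decreasing branch. Taking one-sided limits at $p$ gives $\hat\omega(p)=\Gamma(p\mp)-\Gamma(p\pm)$ for both signs, so $\hat\omega(p)=0$. But the excitatory neuron is saturated at $p$, where $X=1$. The means of $X$ and $X^2$ are less than $1$, because $\rho>0$ on $(c_2,c)$. This is a contradiction.
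\end{proof}

For example, take $a=2$, $b=1$ and $\Theta\subset(\sqrt2,2]$. The fast map is the symmetric tent map, and $\chi=\log\theta$. For a set point with a density, \eqref{law} says that the error is asymptotically distributed as
\[
\Big(\tfrac12\,\theta^{*2}\sigma^2(\theta^*)\log\theta^*\Big)^{1/4}\,\frac{\sqrt\e}{(\log1/\e)^{1/4}}\;\frac{\cN}{\sqrt R}.
\]
The results have three consequences for the network.

\textbf{Precision}: For almost every attainable set point, the error is $o(\sqrt\e)$ in probability. The chaotic activity supplies the noise. The same Birkhoff sums, taken along the critical orbit, supply a stiffness that grows without bound as $\e\to0$.

\textbf{Speed}: For almost every attainable set point, the averaged weight converges like $\exp(-t^{2+o(1)})$. An averaged equation with a bounded derivative can converge at most exponentially.

\textbf{Variability between tasks}: The density of $R$ vanishes quadratically at zero, so $\mathbb P(|\cN|/\sqrt R>t)\asymp t^{-6}$ for large $t$. The error is Gaussian for almost every single set point, but across set points its limit law has a power tail.

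\section{Discussion and Future Work}

For one adaptive parameter, the results confirm the expectation in \cite{Sinha} that learning and chaos together give new behavior. The rule studied here differs from the one proposed there in two ways. It subtracts a set point, without which the Hebbian term would only increase the weight. It also adapts the common strength of the connections, which keeps the fast dynamics one-dimensional. If the four weights learn separately, the fast map leaves this class. The slow variable then has several components, and the records of Section 5 have no obvious counterpart.

The theorems concern almost every set point, and say nothing about the exceptional ones. It would be interesting to know whether almost every set point has only finitely many equilibria, as is the case for the levels of the Takagi function \cite{Buc}. The times considered are polynomial in $1/\e$. On much longer times, transitions between different equilibria may occur.

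Finally, the pair also has a regime in which its map contains a flat piece and superstable cycles appear. The expansion used throughout this paper is absent there, and the behavior of slow learning in that regime is not addressed by these methods.

\end{document}
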